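# SHORT TRAJECTORIES FOR FACE-PRESERVING VECTOR FIELDS IN LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Megiddo and Shub proved that a vector field must have trajectories passing near all $2^n$ vertices of the Klee-Minty cube if it is continuous up to the boundary, preserves faces, converges on each face, is reversible, and respects the symmetries of the problem. This paper asks how many vertices are forced when the last condition is dropped. It is shown that every nondegenerate linear program over a polytope with $m$ facets has a Lipschitz field with the other four properties whose trajectories each pass near at most $m^{O(\sqrt m)}$ vertices. If the polytope is combinatorially a product of simplices, for example a deformed cube, the bound is $O(n^6)$ in dimension $n$. On the Klee-Minty cube, $4n-4$ vertices are unavoidable. The fields are constructed for one program at a time, and no efficient way of evaluating them is claimed.

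**1. Introduction.** Megiddo and Shub [MS, Theorem 3.3] showed that every *proper* algorithm has trajectories that come arbitrarily close to all the vertices of the Klee-Minty cube [KM]. Four of the five conditions defining a proper algorithm are essentially topological: continuity on the closed polytope, invariance of faces, convergence, and reversibility. The fifth is independence of the representation. It makes each trajectory its own mirror image, so that the route through the upper half of the cube repeats the route through the lower half.

One may suspect that the mirror is only a convenience. A flow that agrees with a convergent flow on every face might be forced, by continuity alone, to contain exponentially long routes. We show that this is not so, on the Klee-Minty cube or on any other nondegenerate program.

1.1. *Admissible fields.* We maximize $c^Tx$ over

$$P=\{x\in\mathbb R^n:\ s_j(x)=b_j-a_j^Tx\ge 0,\ j=1,\dots,m\},\qquad n\ge2 .$$

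The program is *nondegenerate* if $P$ is a simple $n$-dimensional polytope, each inequality defines its own facet, and $c^Tx$ takes distinct values at the vertices. We assume this throughout. Every face then has a lowest vertex, its *bottom*, and a highest one, its *top*.

DEFINITION 1.1. A continuous vector field $V$ on $P$ with unique trajectories is *admissible* if

(i) the relative interior of every face is invariant;

(ii) $c^TV(x)>0$ unless $x$ is a vertex;

(iii) every trajectory in the relative interior of a face tends to the top of that face as $t\to\infty$, and to its bottom as $t\to-\infty$.

The *width* $w(V)$ is the largest $k$ such that, for every $\epsilon>0$, some trajectory passes within $\epsilon$ of $k$ vertices.

The field $-V$ is then admissible for $-c$, which is reversibility. These are the four topological conditions of [MS] for a fixed program, together with monotonicity. The field on a face is simply the restriction of $V$, and we do not ask that it be independent of the ambient program. Condition (iii) excludes the obvious shortcuts, since a trajectory cannot cut across a face from any vertex other than its bottom.

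1.2. *Results.* The constants implied in the next two theorems are absolute.

THEOREM 1.2. *Every nondegenerate program with $m$ inequalities has a Lipschitz admissible field of width at most $m^{O(\sqrt m)}$.*

THEOREM 1.3. *If in addition $P$ is combinatorially a product of simplices, there is a Lipschitz admissible field of width $O(n^6)$.*

THEOREM 1.4. *Every admissible field on the $n$-dimensional Klee-Minty cube has width at least $4n-4$.*

Thus the conclusion of the Megiddo-Shub theorem holds without symmetry for $n\le3$, and fails for all large $n$. We do not know whether the bound of Theorem 1.2 can be made polynomial.

1.3. *Earlier work.* Later results on long interior paths [DNT, ABGJ, AGV] are lower bounds for central paths of barrier functions. We know of no earlier upper bound on the least width of an admissible field other than the number of vertices, which can be exponential in $m$.

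From each vertex there is a monotone edge path of quasi-polynomial length to the optimum [KK, Kal]. A flow needs more. Its trajectories fill the polytope and vary continuously, so they must interpolate between the short paths without becoming long. The space in which this interpolation takes place was studied by Billera, Kapranov and Sturmfels [BKS]. Its standard representatives are the coherent, or shadow vertex, paths [BS], and Black and Xue [BX] have shown that all of these can be exponentially long.

Our model rests on the observation of Bayer and Lagarias [BayL] that linear rescaling trajectories are straight lines in Legendre coordinates. Shortening a path by keeping it in a face that it revisits goes back to Larman [L], although paths of that kind can themselves be exponentially long [LMS]. We obtain a subexponential bound by combining this idea with Johnson's counting argument [J]. The recursive subdivision of a homotopy was suggested by the filling length estimates of [GR].

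In §2 we set up a piecewise linear model of the trajectories near the boundary. In §3 we find a short route between any two edges that lie on one trajectory of the model. In §4 we reroute all the trajectories at once, by homeomorphisms. In §5 we turn these homeomorphisms into a vector field and prove Theorems 1.2 and 1.3. Theorem 1.4 is proved in §6. Appendices A and B contain two lemmas on general position.

**2. A piecewise linear model.** Replace the $a_j$ by vectors $a'_j$ so close to them that the face lattice and the order of the vertices do not change. Identify $\mathbb R^n/\mathbb Rc$ with $\mathbb R^{n-1}$ and let $\bar a_j$ be the image of $a_j'$. We choose the perturbation so that the $m(n-1)$ coordinates of the $\bar a_j$ are algebraically independent over $\mathbb Q$. The perturbation serves only to define the model, and the field will be built on $P$ itself. In the proofs below, implied constants may depend on the program and on the choices already made.

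Let $v_0,\dots,v_{p+1}$ be the vertices in increasing order. For a face $F$, let $I(F)$ be the set of inequalities tight on $F$. Let $N_F$ and $L_F$ be the cone and the subspace generated by $\{\bar a_j:j\in I(F)\}$. Define $\omega^i\in\mathbb R^m$, with support $I(v_i)$, by

$$c=\sum_j\omega^i_ja'_j,\qquad\text{so that}\qquad \sum_j\omega_j^i\bar a_j=0 .$$

The edge that leaves facet $j$ at $v_i$ goes up exactly when $\omega^i_j<0$.

For $0\le r\le p$, *level* $r$ is an objective value between those of $v_r$ and $v_{r+1}$. The cones $N_F$ of the faces crossing level $r$ form the normal fan of a section of the perturbed polytope. This fan is complete and simplicial. Hence each $z\in\mathbb R^{n-1}$ has a unique representation

$$z=\sum_j\lambda^r_j(z)\,\bar a_j,\qquad \lambda^r(z)\ge0,$$

whose support is $I(F)$ for a face $F$ crossing level $r$. We call $F$ the *carrier* of $z$ at level $r$, and the $\lambda^r_j$ its *depths*. By uniqueness, a carrier remains the carrier, with the same depths, at all the levels that it crosses. The *clearance* $\mu^r(z)$ is the $(n-1)$st largest depth. It is positive exactly when the carrier is an edge. Depths and clearance are Lipschitz and positively homogeneous in $z$.

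One should think of $z$ as a trajectory, and of $\lambda_j^r$ as its reciprocal slack $1/s_j$ at level $r$.

LEMMA 2.1. *For $1\le i\le p$ we have $\lambda^i=\lambda^{i-1}+T_i\omega^i$, where*

$$T_i(z)=\min\{\lambda^{i-1}_j(z)/|\omega_j^i|:\ \omega^i_j<0\}.$$

PROOF. A face has top $v_i$ exactly when all the inequalities with $\omega^i_j<0$ are tight on it and it contains $v_i$. Any face on which they are all tight lies below $v_i$. If $T_i=0$, the carrier at level $i-1$ therefore does not have top $v_i$, and it crosses level $i$ as well. If $T_i>0$, the carrier has top $v_i$. Then $\lambda^{i-1}+T_i\omega^i$ is nonnegative, represents $z$, and has the support of a face of positive dimension with bottom $v_i$. ∎

We say that $z$ *visits* $v_i$ if $T_i(z)>0$. This happens exactly when its carrier changes between levels $i-1$ and $i$. An interval of levels $[r_-,r_+]$ is said to *contain* the vertices $v_i$ with $r_-<i\le r_+$. The *oscillation* of $z$ on the interval is the maximum of $\|\lambda^r(z)-\lambda^{r'}(z)\|_\infty$ over its levels $r,r'$.

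LEMMA 2.2. *There is a constant $C\ge1$ with the following property. Suppose the carriers of $z$ at levels $r_-<r_+$ are distinct edges $e_-,e_+$, and $\lambda_j^{r_-}\le\beta$ for $j\in I(e_-)\setminus I(e_+)$. Then the oscillation on $[r_-,r_+]$ is at most $C\beta$, and the clearance at each level of the interval is at most the oscillation.*

PROOF. On $N_{e_-}\cap N_{e_+}$ the difference $\lambda^{r_+}-\lambda^{r_-}$ is linear in $z$. It is unaffected by adding $\bar a_j$ with $j\in I(e_-)\cap I(e_+)$, so it is $O(\beta)$. By Lemma 2.1,

$$\sum_j(\lambda_j^{r_+}-\lambda_j^{r_-})a'_j=\Big(\sum_{r_-<i\le r_+}T_i\Big)c .$$

Thus each of these $T_i$ is $O(\beta)$, which bounds the oscillation. An edge that is a carrier in the interval differs from $e_-$ or from $e_+$. One of its $n-1$ depths therefore vanishes at an end of the interval, which bounds the clearance. ∎

The perturbation breaks the symmetry of the program through the next lemma, which is proved in Appendix A.

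LEMMA 2.3. *Let $G_1,\dots,G_q$ be distinct carriers of one point $z$, all contained in a face $F$ with $z\notin L_F$. Then $\sum_i(\dim G_i-1)\le\dim F-2$.*

Call an interval *$\kappa$-balanced* for $z$ if, for some $\sigma>0$, all its clearances are at least $\sigma$ and its oscillation is at most $\kappa\sigma$. Subintervals of such an interval are also $\kappa$-balanced.

PROPOSITION 2.4. *There is a constant $\kappa\ge1$ such that, for every $z$, at most $2n$ intervals that are $\kappa$-balanced for $z$ contain all but at most $2n$ of the vertices visited by $z$.*

PROOF. Otherwise there is a sequence of points $z$ whose $l$th member is a counterexample for $\kappa=l$. We suppress the index and pass to subsequences when needed. Put $\sigma_F=\operatorname{dist}(z,L_F)$. We may assume that the carriers are constant, and that each $\sigma_F$ is always zero or always positive.

Call a face $F$ of positive dimension *deep* if $\lambda^r_j>0$ and $\sigma_F/\lambda^r_j\to0$ for all $j\in I(F)$ and all levels $r$ crossed by $F$. Trivially $P$ is deep.

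Let $F$ be deep. At a level crossed by $F$, the support of $\lambda^r$ contains $I(F)$ and indexes independent vectors. Hence $\lambda_j^r=O(\sigma_F)$ for $j\notin I(F)$. If $F$ crosses levels $i-1$ and $i$, then $\omega^i_j<0$ for some $j\notin I(F)$, since otherwise $F$ would lie below $v_i$. For such $i$,

$$T_i=O(\sigma_F).\tag{1}$$

Suppose also that $\sigma_F>0$. For $j\notin I(F)$ let $\zeta^r_j=\lim\lambda^r_j/\sigma_F$, and define a face $G_r$ by

$$I(G_r)=I(F)\cup\{j:\zeta_j^r>0\}.$$

Modulo $L_F$, the vector $\sum_j\zeta^r_j\bar a_j$ is nonzero and independent of $r$. Add a large multiple of $\sum_{j\in I(F)}\bar a_j$ to one of these vectors. The result is a point outside $L_F$ whose carrier is $G_r$ at every level $r$ crossed by $F$.

In particular, $G_{r'}=G_r$ at every level $r'$ crossed by $G_r$. Since also $\sigma_{G_r}=o(\sigma_F)$, the face $G_r$ is deep. Call the distinct $G_r$ of dimension at least 2 the *successors* of $F$. They cross disjoint sets of levels, and Lemma 2.3 applies to them.

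Starting from $P$ and taking successors, we obtain a tree of faces. By Lemma 2.3 and induction, the subtree at $F$ has at most $\dim F-1$ nodes. Mark the tops and bottoms of all the faces in the tree. There are at most $2n-2$ marks.

Consider the interval of levels between two consecutive marks, and let $F$ be the smallest face of the tree that crosses it. If $\sigma_F=0$, then by (1) no vertex of the interval is visited. If $\sigma_F>0$, then every $G_r$ in the interval is an edge. The clearances are then at least a constant times $\sigma_F$, while the oscillation is $O(\sigma_F)$ by (1). The interval is therefore $\kappa$-balanced with $\kappa$ independent of $l$. This is a contradiction. ∎

From now on, *balanced* means $\kappa$-balanced for this $\kappa$.

**3. Shortcuts between two edges.** Fix an integer $K\ge2$, and let $H$ be the least integer with $K^H>p$. A *basic interval* is an interval $[lK^h,(l+1)K^h]\subseteq[0,p]$ with integers $l,h\ge0$. If $h\ge1$, its *units* are the $K$ basic intervals of length $K^{h-1}$ in it.

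A *block* is a basic interval, or a union of consecutive units of a basic interval. The units of a nonbasic block are those from which it is formed. Two intervals *overlap* if they contain a common vertex and neither includes the other. A basic interval overlaps no block. Every interval in $[0,p]$ is a union of at most $2(K-1)H$ basic intervals.

A *task* $\tau$ consists of a block $[r_-,r_+]$ and two distinct edges $e_-,e_+$ that are the carriers of some point at levels $r_-$ and $r_+$. Put

$$J=I(e_-)\cap I(e_+),\qquad A=I(e_-)\setminus J .$$

The smallest face $F_\tau$ containing both edges has $I(F_\tau)=J$. The *size* of $\tau$ is $k=|A|=\dim F_\tau-1$.

For each task we fix a *guide*. This is a point $z_\tau$ whose carriers $e_r$, for $r_-\le r\le r_+$, are all edges of $F_\tau$, the first being $e_-$ and the last $e_+$. To find one, take a point interior to $N_{e_-}\cap N_{e_+}$ and outside all the proper subspaces $L_G$. Then add a large multiple of $\sum_{j\in J}\bar a_j$. This works because $F_\tau$ crosses every level of the block, so that in each of these fans the cones containing $N_{F_\tau}$ cover a neighborhood of $\sum_{j\in J}\bar a_j$.

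For each task of length greater than 1, we shall choose a partition of its block into at least two *pieces*, each a union of consecutive units. A piece $[r,r']$ with $e_r\ne e_{r'}$ defines a *subtask*, with edges $e_r,e_{r'}$. Its face lies in $F_\tau$. The *cost* of a task is 1 if its block has length 1, and is otherwise the sum of the costs of its subtasks. Let $D$ be the largest cost.

PROPOSITION 3.1. *If $K=2^{\lceil\sqrt m\rceil}$, then $H\le\lceil\sqrt m\rceil$, and the pieces can be chosen so that $D\le(4m)^{4\sqrt m+2}$.*

PROOF. The bound on $H$ follows from $p<2^m$. Consider a task of size $k$. For each endpoint $r$ of one of its units, put $A_r=I(e_r)\setminus J$, a set with $k$ elements.

Start with $r_1=r_-$. Given $r_i<r_+$, let $r_i'\ge r_i$ be the last endpoint such that

$$|A_{r_i}\cap A_{r'_i}|\ge k^2/2m .$$

If $r_i'<r_+$, let $r_{i+1}$ be the next endpoint after $r'_i$. Stop on reaching $r_+$. The pieces are the nontrivial intervals $[r_i,r'_i]$ and the units $[r'_i,r_{i+1}]$. There are at least two, because $A_{r_-}\cap A_{r_+}=\varnothing$.

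Suppose that $r_1,\dots,r_q$ are less than $r_+$, and let $d_j$ count the sets $A_{r_1},\dots,A_{r_q}$ containing $j$. Any two of these sets share fewer than $k^2/2m$ elements. Hence

$$\frac{(qk)^2}{m}\le\sum_jd_j^2\le qk+\frac{q^2k^2}{2m}.$$

Thus $q\le2m/k$, and there are at most $4m$ pieces.

A subtask is either a unit, of size at most $k$, or has size $k'\le k-k^2/2m$. Along a chain of subtasks the first case occurs at most $H$ times. In the second case $1/k'\ge1/k+1/2m$. After $\lceil2\sqrt m\rceil$ occurrences the size is therefore at most $\sqrt m$, and at most $\sqrt m$ more can follow. A chain thus has at most $4\sqrt m+2$ steps. ∎

PROPOSITION 3.2. *If $P$ is combinatorially a product of simplices and $K=2$, then $H\le n$ and $D\le16n^2$.*

PROOF. There are at most $2^n$ vertices, so $H\le n$. The pieces of a task are its two halves. Let $e$ be the carrier of the guide at the middle level. Let $k_1,k_2\le k$ be the sizes of the halves, where a half that is not a subtask has size 0. Counting the elements of $I(e)\setminus J$ gives

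$$k_1+k_2=k+|I(e)\setminus(I(e_-)\cup I(e_+))| .$$

The facets fall into groups, one for each simplex. An edge fails to lie in two facets of one group, and in exactly one facet of every other group.

Suppose $e$ lies in a facet $j$ that contains neither $e_-$ nor $e_+$. Some other facet of the same group does not contain $e$, and hence is not in $J$. So $e_-$ or $e_+$ misses two facets of this group. If only one of them does, then $j$ is the single facet of the group missed by the other. If both do, then all such $j$ lie in this group. In either case there are at most two such $j$ in all, and $k_1+k_2\le k+2$.

Together with $k_1,k_2\le k$, this gives

$$(k_1-2)^++(k_2-2)^+\le(k-2)^+ .$$

At each depth of the recursion there are thus at most $n$ tasks of size at least 3, and they have at most $2nH$ subtasks altogether. A task of size at most 2 costs at most 8. Indeed, its descendants of length 1 correspond to distinct vertices of $F_\tau$, which is a product of simplices of dimension at most 3. ∎

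**4. Rerouting all the trajectories at once.** To make a trajectory follow a guide, we displace it by a homeomorphism at the beginning of the block and undo the displacement at the end. There are two difficulties.

First, different trajectories need different partitions, whose pieces overlap. We separate the corresponding homeomorphisms by letting them act at different magnitudes of the depths. Second, a homeomorphism that sends most points close to the guide must send a thin margin of points everywhere else. We arrange that a trajectory meets few margins.

4.1. *Traps.* Scale the guides so that their clearances on their blocks are at least 3. Choose $\gamma\ge3$ so that their oscillations there are at most $\gamma-2$.

Number the tasks with basic blocks $\pi=1,\dots,\Pi$. *Plan* $\pi$ consists of task $\pi$ and the tasks obtained from it by passing repeatedly to nonbasic subtasks. The blocks in one plan are distinct and do not overlap. Fix $\rho\ge\max\{4\kappa,(2C\gamma)^{\Pi+1}\}$, and put

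$$\alpha_\pi=\rho^2(2C\gamma)^\pi,\qquad\beta_\pi=\gamma\alpha_\pi,\qquad R=\rho^4,\qquad\Gamma=\{R^l:l\in\mathbb Z\}.$$

The intervals $(\alpha_\pi,\beta_\pi)$ are disjoint and lie in $(\rho^2,\rho^3)$.

A *trap* is a task $\tau$ of a plan $\pi$, together with a *window* $(\alpha,\beta)$. Its *target* is $z^*=\alpha_\pi z_\tau$. The traps are as follows.

- The basic task of each plan has a *first* trap, with window $(1,\rho^3)$, and a *second* trap, with window $(\rho^2,\rho^5)$.
- Each nonbasic task of plan $\pi$ has one trap in that plan, with window $(\alpha_\pi,\beta_\pi)$.

For a trap $X$, let $\ell_j^\pm(z)$ be the linear coordinates of $z$ in the basis $\{\bar a_j:j\in I(e_\pm)\}$. Define the concave function

$$\varphi_X=\min\Big\{\min_{j\in I(e_-)}(\ell_j^--\alpha),\ \min_{j\in I(e_+)}(\ell^+_j-\alpha),\ \min_{j\in A}(\beta-\ell^-_j)\Big\}.$$

The *domain* of $X$ is $U_X=\bigcup_{g\in\Gamma}g\{\varphi_X>0\}$. The union is disjoint, since $\beta/\alpha<R$. A point of $g\{\varphi_X>0\}$ has carriers $e_\pm$ at levels $r_\pm$. Its clearances at both levels exceed $g\alpha$, and the one at $r_-$ is less than $g\beta$.

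Let $S_X$ be the set of points

$$z^*+\xi+\sum_{j\in J}u_j\bar a_j,\qquad u_j\ge0,$$

where $\xi$ ranges over a fixed small ball around 0. The ball is so small that adding $\xi$ to $z^*$ changes no carrier on the block, and no depth by more than $1/2$.

LEMMA 4.1. (i) *Nonbasic traps of different plans whose blocks overlap or coincide have disjoint domains. In particular, any two traps with overlapping blocks have disjoint domains.*

(ii) *Suppose a basic interval is balanced for $z$ and contains a vertex visited by $z$. Then $\varphi_Y(z/g)\ge1$ for some trap $Y$ on this interval and some $g\in\Gamma$.*

(iii) *Let $X$ be a trap of plan $\pi$, and let $z\in S_X$. On the block of $X$, the point $z$ has the carriers of the guide. We have $\varphi_Y(z)\ge1$ whenever $Y$ is a trap of the task of $X$, or of one of its subtasks, that is basic or belongs to plan $\pi$. Finally, $z$ is not in the domain of any nonbasic trap of another plan whose block lies in that of $X$.*

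PROOF. (i) Suppose a point lies in $g\{\varphi_X>0\}$ and in $g'\{\varphi_Y>0\}$, where the plans are $\pi\ne\pi'$. Each block includes an end level of the other. By Lemma 2.2,

$$g'\alpha_{\pi'}<Cg\beta_\pi\qquad\text{and}\qquad g\alpha_\pi<Cg'\beta_{\pi'} .$$

Thus $(g/g')(2C\gamma)^{\pi-\pi'}$ lies between $1/(C\gamma)$ and $C\gamma$. This is impossible, since $R\ge(2C\gamma)^{\Pi+1}$.

(ii) The carriers at the two ends are distinct edges, so they define a task. After dividing by an element of $\Gamma$, we may assume that the number $\sigma$ in the definition of balance lies in $[2,2\rho^4)$. The depths indexed by $A$ are at most $\kappa\sigma$, since they vanish at the other end. Use the first trap if $\sigma<2\rho^2$, and the second otherwise.

(iii) All the carriers of the guide lie in $F_\tau$. Adding $u_j\bar a_j$ with $j\in J$ therefore adds $u_j$ to the $j$th depth at every level of the block. So $z$ has the same carriers, clearances at least $\alpha_\pi+1$, and oscillation at most $\beta_\pi-1$. This gives $\varphi_Y(z)\ge1$, because the window of $Y$ includes $(\alpha_\pi,\beta_\pi)$. By Lemma 2.2, all the clearances on the block lie in $(\alpha_\pi,\beta_\pi)$. That interval is disjoint from $g(\alpha_{\pi'},\beta_{\pi'})$ for $\pi'\ne\pi$ and $g\in\Gamma$. ∎

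4.2. *The homeomorphisms.* The following condition will allow us to realize a homeomorphism by a Lipschitz field on $P$.

DEFINITION 4.2. A homeomorphism of $\mathbb R^{n-1}$ is *regular at level $r$* if it is the time-one map of a vector field $f(u,z)$, $0\le u\le1$, such that for some constant $M$:

(a) $f$ is $M$-Lipschitz in $z$;

(b) $|f(u,z)|\le M\mu^r(z)$, and $f(\cdot,z)$ is $M\mu^r(z)$-Lipschitz in $u$;

(c) if $\lambda^r_j(z)>M\mu^r(z)>0$, then near $z$ the field $f$ is invariant under translation along $\bar a_j$.

After reparametrizing $u$, we may assume that $f$ vanishes at $u=0$ and $u=1$. Hence compositions and inverses of regular maps are regular. Regular maps are Lipschitz.

LEMMA 4.3. *Let $X$ be a trap and let $0<\theta<\theta+\eta<1$. There is a semialgebraic homeomorphism $h^0_X$ that is the identity outside $\{\varphi_X>\theta\}$ and maps $\{\varphi_X\ge\theta+\eta\}$ into $S_X$, with the following property. Put $h_X(z)=gh_X^0(z/g)$ for $z\in g\{\varphi_X>0\}$, $g\in\Gamma$, and $h_X(z)=z$ outside $U_X$. Then $h_X$ is regular at levels $r_-$ and $r_+$.*

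PROOF. Put

$$f_0(z)=\min\Big\{1,\frac{(\varphi_X(z)-\theta)^+}{\eta}\Big\}\Big(z^*-\sum_{j\in A}\ell^-_j(z)\bar a_j\Big).$$

This field is bounded, Lipschitz and semialgebraic. For small $\delta\in(0,1)$, the maps $E_u=\mathrm{id}+u\delta f_0$, $0\le u\le1$, are uniformly bi-Lipschitz homeomorphisms.

If $\varphi_X(z)\ge\theta+\eta$, then

$$E_1(z)=(1-\delta)z+\delta\Big(z^*+\sum_{j\in J}\ell_j^-(z)\bar a_j\Big).$$

The point in parentheses lies in $S_X$, where $\varphi_X\ge1$. By concavity, $E_1$ maps $\{\varphi_X\ge\theta+\eta\}$ into itself. Under iteration, the coordinates $\ell^-_j$ with $j\in A$ converge uniformly to those of $z^*$. Those with $j\in J$ increase by $\delta\ell_j^-(z^*)>0$ at each step. A sufficiently high iterate of $E_1$ therefore serves as $h_X^0$.

The isotopy $E_u$ is generated by $\delta f_0\circ E_u^{-1}$. Extend this field to $U_X$ by scaling, and by zero elsewhere. The extension satisfies (a). On $g\{\varphi_X>0\}$, its size and its Lipschitz constant in $u$ are $O(g)$, while both end clearances exceed $g\alpha$. This gives (b).

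For (c) it suffices to take $g=1$. By Lemma 2.2, a sufficiently large depth at either end has its index $j$ in $J$, and is large at both ends. The terms $\ell^\pm_j-\alpha$ then do not attain the minimum defining $\varphi_X$. So $f_0$ is locally invariant along $\bar a_j$. The same holds for $f_0\circ E_u^{-1}$, because $E_u$ moves points by a bounded amount. ∎

Each trap $X$ will have its own parameters $\theta_X,\eta_X$, chosen in §4.3. Order the traps by decreasing length of their blocks. Group them into *rounds*, one for each length, except that the second traps of a given length form a separate round after the first traps. There are at most $(K-1)H+H=KH$ rounds.

Two traps of one round whose blocks contain a common vertex have disjoint domains. For nonbasic traps this is Lemma 4.1(i). For basic traps it holds because their pairs of edges differ.

Let $\Phi_i$ be the composition of the maps $h_X$ whose blocks contain $v_i$, applied in the order just defined. Put $\Phi_0=\Phi_{p+1}=\mathrm{id}$. The *itinerary* of $z$ is the set of vertices $v_i$, $1\le i\le p$, that are visited by $\Phi_i(z)$.

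LEMMA 4.4. *The map $\Phi_{r+1}\circ\Phi_r^{-1}$ is regular at level $r$.*

PROOF. Suppose the block of $Y$ contains both $v_r$ and $v_{r+1}$, and the block of $X$ begins or ends at level $r$. Either the block of $Y$ properly includes that of $X$, so that $Y$ comes first, or the blocks overlap, so that $h_X$ and $h_Y$ commute by Lemma 4.1(i).

Hence $\Phi_r=\Phi^-\circ\Phi$ and $\Phi_{r+1}=\Phi^+\circ\Phi$, where $\Phi$ is composed of the traps $Y$. The maps $\Phi^-$ and $\Phi^+$ are composed of traps that end and begin at level $r$, respectively. Now apply Lemma 4.3. ∎

4.3. *The length of an itinerary.* Fix $z$. Give each vertex $v_1,\dots,v_p$ the *position* $z$, and process the traps in order. Processing $X$ applies $h_X$ to the positions of the vertices in its block, so the final position of $v_i$ is $\Phi_i(z)$. Say that $X$ *acts* if, at its turn, one of these positions lies in $\bigcup_gg\{\varphi_X>\theta_X\}$. A trap that does not act changes nothing.

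LEMMA 4.5. *If $X$ acts, then every earlier acting trap whose block shares a vertex with that of $X$ includes the block of $X$. In particular, all the positions in the block of $X$ are equal at its turn.*

PROOF. We use induction on the order. Let $y\in U_X$ be the position of a vertex $v_i$ of the block at the turn of $X$. Let $Y$ be the last earlier acting trap whose block contains $v_i$, if there is one. Then $y\in U_Y$, so by Lemma 4.1(i) the blocks of $X$ and $Y$ do not overlap. Since $Y$ is earlier, its block includes that of $X$. By induction, so do the blocks of the relevant traps acting before $Y$.

After $Y$, or at the start if there is no $Y$, all the positions in the block of $X$ equal $y$. Suppose another trap acts before $X$, and after $Y$, on a block sharing a vertex with that of $X$. The first such trap has $y$ in its domain. By Lemma 4.1(i) its block includes that of $X$, and so contains $v_i$. This contradicts the choice of $Y$. ∎

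An acting trap thus has a single *input* and a single *output*, and the acting traps form a tree. The parent of $X$ is the last earlier acting trap whose block includes that of $X$. If there is none, the parent is a *root*, with interval $[0,p]$ and output $z$. The input of a trap is the output of its parent, and distinct children contain disjoint sets of vertices.

An acting trap is *capturing* if its input lies in $g\{\varphi_X\ge\theta_X+\eta_X\}$ for some $g\in\Gamma$. Otherwise it is *marginal*.

LEMMA 4.6. *The block of a capturing trap contains at most $D$ vertices of the itinerary.*

PROOF. We show by backward induction on the order that the number is at most the cost of the task. Let $X$ be capturing and belong to plan $\pi$. By scale invariance, we may assume that its output $y$ lies in $S_X$.

If $X$ is a first trap, then by Lemma 4.1(iii) the second trap of the same task captures $y$, and we are done. The claim is also clear if the block has length 1.

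In the remaining case every child of $X$ has a smaller block. By Lemma 4.1(iii), a child is basic or belongs to plan $\pi$. Its block therefore lies in one piece of the task of $X$.

Consider a piece that defines a subtask. The subtask has a first trap, if it is basic, and a trap in plan $\pi$ otherwise. This trap precedes every other possible child within the piece, and it captures $y$ by Lemma 4.1(iii). The induction hypothesis applies to it.

In any other piece, the carrier of $y$ is one edge throughout. No trap acts there, and no vertex is visited. Summing over the pieces proves the claim. ∎

LEMMA 4.7. *For any node of the tree, the number of its children, plus the number of vertices of the itinerary that lie in its interval but in no child, is at most $5nKH$.*

PROOF. We may assume that the interval has length greater than 1 and that no child has the same interval. Let $y$ be the output of the node. Apply Proposition 2.4 to $y$, and intersect the balanced intervals with the interval of the node. Divide each intersection into at most $2KH$ basic intervals properly included in the interval of the node.

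We obtain at most $4nKH$ balanced basic intervals. They contain all but at most $2n$ of the vertices that $y$ visits in the interval of the node.

Let $B$ be one of them that contains a vertex visited by $y$. By Lemma 4.1(ii), some trap $Y$ on $B$ acts if its input is $y$. Either $Y$ is a child, or an earlier child shares a vertex with $B$. In the second case that child's block includes $B$, since blocks do not overlap basic intervals. So $B$ lies in a child.

Every child contains a vertex visited by $y$, because the carriers of $y$ at its two ends differ. Hence every child includes one of the intervals $B$ or contains one of the $2n$ exceptional vertices. A vertex of the itinerary that lies in no child is visited by $y$, and so is exceptional. The total is at most $4nKH+2n\le5nKH$. ∎

LEMMA 4.8. *The parameters can be chosen so that, for every $z$, each round has at most $n-1$ marginal traps.*

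PROOF. Suppose the parameters of the earlier rounds have been chosen. For a trap $X$ of the present round, fix a vertex of its block, and let $z_X$ be its position after the earlier rounds. Put

$$\psi_X(z)=\varphi_X(z_X/g),$$

where $g\in\Gamma$ is chosen to make this positive if possible, and $g=1$ otherwise.

Traps of one round that share a vertex have disjoint domains. So if $X$ acts, its input is $z_X$, and if it is marginal then

$$\theta_X<\psi_X(z)<\theta_X+\eta_X .$$

Each $\psi_X$ is a semialgebraic function of $z$ and of finitely many elements of $\Gamma$ that depend on $z$. Let $\mathbb F$ be a countable real closed field that contains $R$ and over which all these semialgebraic functions are defined. Choose the $\theta_X\in(0,1/2)$ algebraically independent over $\mathbb F$.

By Lemma B.1, for any $n$ traps of the round the vector $(\theta_X)$ has positive distance from the image of $(\psi_X)$ in the maximum norm. Take all the $\eta_X$ smaller than $1/2$ and smaller than these finitely many distances. ∎

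PROPOSITION 4.9. *With these parameters, every itinerary has at most $5n^2K^2H^2D$ vertices.*

PROOF. The root and the marginal traps number at most $1+(n-1)KH\le nKH$. A vertex of the itinerary either lies in a capturing child of one of these nodes, or lies in one of these nodes and in none of its children. Apply Lemmas 4.6 and 4.7. ∎

**5. The vector field.** For an interior point $x$ of $P$, put

$$y_j=1/s_j(x),\qquad Z(x)=\sum_{j=1}^my_j\bar a_j .$$

We construct a field along whose trajectories $Z$ follows the model up to a bounded error.

PROPOSITION 5.1. *There is a Lipschitz admissible field $V$ whose width exceeds the largest number of vertices in an itinerary by at most 2.*

PROOF. *The basic field.* Use the slacks $s_j$, $j\in I(v_i)$, as affine coordinates, and define $V_i$ by $\dot s_j=-\omega^i_js_j^2$. The multipliers of $c$ with respect to the original normals at $v_i$ have the signs of the $\omega_j^i$. Hence $c^TV_i$ is a positive definite quadratic form in these slacks.

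The sets $\{x\in P:s_j(x)>0\text{ for }j\notin I(v_i)\}$ form an open cover of $P$. Let $\{\chi_i\}$ be a smooth partition of unity with compact supports in these sets, and put $\hat V=\sum_i\chi_iV_i$. Then $\hat V=V_i$ near $v_i$, and $c^T\hat V>0$ except at the vertices. Along $\hat V$ we have

$$\dot s_j=O(s_j^2)\quad\text{for all }j,\qquad \dot Z=O(c^T\hat V).\tag{2}$$

The first estimate is immediate, and it implies the second away from the vertices. Near $v_i$, the terms of $\dot Z$ with $j\in I(v_i)$ add up to $\sum_j\omega^i_j\bar a_j=0$. The other terms are $O(|V_i|)=O(c^TV_i)$.

*The correction.* For each level $r$, choose a closed slab $\Sigma_r\subset P$ between two objective values that lie strictly between those of $v_r$ and $v_{r+1}$. Let $u$ be the affine function of $c^Tx$ that runs from 0 to 1 across the slab. Let $f(u,z)$ generate $\Phi_{r+1}\circ\Phi_r^{-1}$ as in Definition 4.2, with $f=0$ at $u=0$ and $u=1$.

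For an edge $e$ crossing level $r$, the functions $u$ and $s_j$, $j\in I(e)$, are affine coordinates. Write

$$Z_e=\sum_{j\in I(e)}y_j\bar a_j,\qquad f(u,Z_e)=\sum_{j\in I(e)}f_j\bar a_j ,$$

and define a field $W_e$ by $\dot u=0$ and $\dot s_j=-s_j^2f_j$.

The clearance of $Z_e$ is $\min_{k\in I(e)}y_k$. By (b), both $f_j$ and $\partial f_j/\partial u$ are therefore $O(1/s_j)$. Also, almost everywhere,

$$\frac{\partial(s_j^2f_j)}{\partial s_k}=2\delta_{jk}s_jf_j-\frac{s_j^2}{s_k^2}\frac{\partial f_j}{\partial y_k}.$$

The last derivative is bounded by (a), and by (c) it vanishes unless $s_j\le Ms_k$. So $W_e$ is Lipschitz on the interior of the slab and extends to its boundary, with $\dot s_j=O(s_j)$ for $j\in I(e)$.

Choose smooth functions $\chi_e:\Sigma_r\to[0,1]$ with disjoint supports, such that $\chi_e=1$ near $e\cap\Sigma_r$, and $s_j>0$ on the support of $\chi_e$ for $j\notin I(e)$. On $\Sigma_r$ put

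$$V=\hat V+du(\hat V)\sum_e\chi_eW_e ,$$

and outside the slabs put $V=\hat V$.

*Admissibility.* The field $V$ is Lipschitz and satisfies $\dot s_j=O(s_j)$ for all $j$. This gives (i) of Definition 1.1. Since $c^TV=c^T\hat V$, we have (ii). It follows that a trajectory in the relative interior of a face $F$ converges to a vertex $v_i$ of $F$ as $t\to\infty$.

Near $v_i$ we have $\dot y_j=\omega_j^i$ for $j\in I(v_i)\setminus I(F)$. All these $\omega_j^i$ must therefore be positive, which means that $v_i$ is the top of $F$. The argument for $t\to-\infty$ is the same.

*Comparison with the model.* Consider an interior trajectory. All the following estimates are uniform over such trajectories. Between consecutive slabs, $Z$ changes by $O(1)$, by (2). Within $\Sigma_r$ we claim that

$$dZ/du=f(u,Z)+O(1).\tag{3}$$

The contribution of $\hat V$ is $O(1)$. On the support of $\chi_e$ we have $Z=Z_e+O(1)$, and the correction contributes

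$$\chi_ef(u,Z_e)+O(1)=\chi_ef(u,Z)+O(1).$$

This proves (3) where some $\chi_e$ equals 1. The rest of the slab has compact closure disjoint from the edges. There $Z$ stays within a bounded distance of the cones $N_G$ with $\dim G\ge2$, on which $f$ vanishes. So $f(u,Z)=O(1)$ there, and (3) holds as well.

Let $z$ be the value of $Z$ when the trajectory enters $\Sigma_0$. By Gronwall's inequality and induction on $i$,

$$Z=\Phi_i(z)+O(1)\qquad\text{between }\Sigma_{i-1}\text{ and }\Sigma_i .$$

Suppose the trajectory passes within $\epsilon$ of $v_i$, where $1\le i\le p$ and $\epsilon$ is small. At that moment $Z=z'+O(1)$, where $z'=\sum_{j\in I(v_i)}y_j\bar a_j$ and all these $y_j$ are at least a constant times $1/\epsilon$.

The vector $\lambda^{i-1}(z')$ is obtained from $(y_j)_{j\in I(v_i)}$ by subtracting the largest multiple of $\omega^i$ that keeps it nonnegative. This only increases the coordinates with $\omega^i_j<0$. Hence $T_i(z')$ is at least a constant times $1/\epsilon$.

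Since $T_i$ is Lipschitz, $T_i(\Phi_i(z))>0$ once $\epsilon$ is below a threshold independent of the trajectory. So $v_i$ belongs to the itinerary of $z$. The two extra vertices are $v_0$ and $v_{p+1}$. Finally, every finite arc of a boundary trajectory is a limit of interior arcs, so the bound holds for all trajectories. ∎

PROOF OF THEOREMS 1.2 AND 1.3. By Propositions 4.9 and 5.1,

$$w(V)\le2+5n^2K^2H^2D .$$

Proposition 3.1 makes this $m^{O(\sqrt m)}$. For a product of simplices, Proposition 3.2 gives $w(V)\le2+320n^6$. ∎

**6. A lower bound on the Klee-Minty cube.** Let $V$ be any admissible field. Say that a face *approaches* a set of vertices if, for every $\epsilon>0$, some trajectory in its relative interior passes within $\epsilon$ of all of them.

LEMMA 6.1. *Let $G$ be a facet of a face $F$, with $\dim G\ge1$, and suppose $G$ approaches $S$. Add to $S$ the top and the bottom of $F$. If the top $v$ of $G$ is not the top of $F$, add also the neighbor $v'$ of $v$ in $F\setminus G$. Do the same for the bottom. Then $F$ approaches the enlarged set.*

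PROOF. Take a trajectory in the relative interior of $G$, and points in the relative interior of $F$ tending to a point on it. Their trajectories come arbitrarily close to every point of the given one, and so to $v$. They also converge to the top and the bottom of $F$.

Suppose $v$ is not the top of $F$. Then $vv'$ is the only edge of $F$ going up from $v$. Fix an objective value above that of $v$ and below that of the next vertex of $P$. Let $x$ be an accumulation point of the points at which the trajectories reach this value.

Since $v$ is stationary, the time they take from near $v$ to this value tends to infinity. The backward trajectory of $x$ therefore never falls below $v$. By (iii), the face having $x$ in its relative interior has bottom $v$, so it is the edge $vv'$. By continuity the trajectories then come arbitrarily close to $v'$. The bottom is treated in the same way. ∎

PROOF OF THEOREM 1.4. The program is to maximize $x_n$ subject to

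$$\nu\le x_1\le1-\nu,\qquad \nu x_{j-1}\le x_j\le1-\nu x_{j-1}\quad(j=2,\dots,n),$$

where $0<\nu<1/2$. Label a vertex by $d\in\{0,1\}^n$, where $d_j=1$ if $x_j$ is at its upper bound. Changing $d_j$ increases $x_n$ exactly when $d_j+\dots+d_n$ is even.

For $1\le k\le n-1$, let $F_k$ be the face $d_2=\dots=d_k=1$. Thus $F_1$ is the whole cube. The quadrilateral $F_{n-1}$ has a monotone path through its four vertices. Lemma 6.1, applied to the middle edge of this path, shows that $F_{n-1}$ approaches all four.

Now let $k\ge2$. The top of $F_k$ has $d_n=1$, $d_{k+1}=\dots=d_{n-1}=0$, and odd digit sum. Changing $d_k$ to 0 goes up, and after that changing $d_1$ goes up again, to the top of $F_{k-1}$. The bottom of $F_k$ has $d_{k+1}=\dots=d_n=0$ and even digit sum. There the same two changes go down, to the bottom of $F_{k-1}$.

So Lemma 6.1 adds four distinct vertices, all outside $F_k$, in passing from $F_k$ to $F_{k-1}$. The total is $4+4(n-2)=4n-4$. ∎

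**Appendix A. Generic carriers are independent.** Lemma 2.3 is a form of the counting condition for generic parallel redrawings due to Whiteley [W]; see also [A]. We give a direct proof.

PROOF OF LEMMA 2.3. Write $z=\sum_j\lambda^{(i)}_j\bar a_j$, where $\lambda^{(i)}$ has support $I(G_i)$. Regard these $q$ vector equations as a homogeneous linear system in $z$ and the $\lambda_j^{(i)}$, $j\in I(G_i)$. By algebraic independence, the rank of the system is constant under small changes of the $\bar a_j$. The given solution therefore extends differentiably when one vector $\bar a_j$ moves with an arbitrary velocity $\xi$. Differentiating gives

$$\dot z\in\lambda_j^{(i)}\xi+L_{G_i}\qquad(i=1,\dots,q).$$

Let $\mathcal R$ be the space of tuples $(x_1,\dots,x_q)$ with $x_i\in L_{G_i}^\perp$ and $\sum_ix_i=0$. Pair the displayed relation with $x_i$ and sum over $i$. Since $\xi$ is arbitrary, we obtain $\sum_i\lambda_j^{(i)}x_i=0$.

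Thus $\mathcal R$ is invariant under multiplying each $x_i$ by $\lambda^{(i)}_j$, for any $j$. It is therefore invariant under multiplying each $x_i$ by the value of a fixed polynomial at $\lambda^{(i)}$. The vectors $\lambda^{(i)}$ are distinct, so some polynomial equals 1 at any one of them and 0 at the rest. It follows that $\mathcal R=0$.

The subspaces $L_{G_i}^\perp$, of dimensions $\dim G_i-1$, are thus independent. They all lie in $(L_F+\mathbb Rz)^\perp$, which has dimension $\dim F-2$. ∎

**Appendix B. A lemma on general position.** The following argument uses the valuation-theoretic idea behind van den Dries's analysis of the real field with a predicate for the powers of two [vdD].

LEMMA B.1. *Let $\mathbb F\subset\mathbb R$ be a real closed field containing $R$. Suppose $\psi:\mathbb R^{n-1}\to\mathbb R^n$ has the form*

$$\psi(z)=\Psi(z,g_1(z),\dots,g_l(z)),$$

*where $\Psi$ is semialgebraic over $\mathbb F$ and the $g_i$ are arbitrary functions with values in $\Gamma$. Then the coordinates of every point in the closure of the image of $\psi$ are algebraically dependent over $\mathbb F$.*

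PROOF. Let $\theta$ be the limit of $\psi$ along a sequence of points. In a nonprincipal ultrapower of $\mathbb R$, this sequence defines elements $z,g_1,\dots,g_l$ such that $\theta$ is the standard part of $\Psi(z,g)$.

The $n$ coordinates of $\Psi(z,g)$ are algebraic over $\mathbb F(g,z)$, and $z$ has only $n-1$ coordinates. They therefore satisfy a nonzero polynomial equation with coefficients in $\mathbb F[g]$.

If the ratio of two monomials in $g$ is neither infinite nor infinitesimal, then it is an ordinary integer power of $R$, and so lies in $\mathbb F$. Collecting such terms, we see that each nonzero element of $\mathbb F[g]$ is a monomial times a nonzero element of $\mathbb F$, up to a factor infinitely close to 1. Hence a finite ratio of two elements of $\mathbb F[g]$ has its standard part in $\mathbb F$.

Divide the equation by a coefficient of largest absolute value, and take standard parts. The result is a nonzero polynomial over $\mathbb F$ that vanishes at $\theta$. ∎
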